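\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}
\newtheorem{mydef}{Definition}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\real}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Stability for Spectral Node Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Hu, Rustamov and Guibas that
Laplacian Family Signatures change little when a weighted graph is perturbed.
We prove it by writing the difference of two signatures as one double sum and
applying the Cauchy--Schwarz inequality. The argument uses no perturbation
theory, makes no distinction between simple and repeated eigenvalues, and gives
a bound free of the eigen-gap. The same lines cover the heat kernel and any
norm used to compare signatures.
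\end{abstract}

\section{Introduction}

Spectral node signatures, such as the heat kernel signature \cite{sun} and the
wave kernel signature \cite{aubry}, are a standard tool for matching shapes and
graphs. Since the objects being matched are rarely identical, a signature is
useful only if it tolerates noise. Hu, Rustamov and Guibas \cite{hrg}
established this for a whole class, the Laplacian Family Signatures (LFS), and
based a method of signature design on their bound.

The apparent obstacle is that signatures are built from eigenvectors, and
eigenvectors are unstable when eigenvalues are close. Accordingly, the theorem
of \cite{hrg} assumes a gap between distinct eigenvalues and has separate
conclusions for simple and repeated spectra.

The goal of this work is to show that the obstacle need not be met. Instead of
following each eigenvector through the perturbation, we compare every old
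eigenvector with every new one. A signature is an average of a filter over the
spectrum, and the perturbation moves weight from old eigenvalues to new ones.
The weight moved carries a factor inversely proportional to the distance
travelled, while the filter changes at most in proportion to that distance. The
distance cancels, and with it the eigen-gap.

This approach has three benefits. First, it needs only orthonormal eigenbases,
the Cauchy--Schwarz inequality and the mean value theorem. Second, it starts
from an exact identity, so there are no cases and no remainder terms. Third,
the conclusion is stronger: it holds for Lipschitz filters and perturbations of
any size, with an explicit constant.

Section~\ref{sec:related} discusses earlier work and what we owe to it.
Section~\ref{sec:first} treats node signatures; the entire proof of the theorem
is in Section~\ref{sec:stability}. Section~\ref{sec:second} treats the heat
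kernel. Side remarks are proved in the supplementary material.

\section{Related Work}
\label{sec:related}

Stability was first studied for individual signatures, for example by Sun et
al.\ \cite{sun} for the heat kernel. Hu et al.\ \cite[Theorem 1]{hrg} treated
all $C^2$ filters. Their proof is in a supplement that we have not seen, and
our description of their constants follows Section 3.3 of their paper.
Yacoubou Djima and Yim \cite[Theorem 3.1]{dy} removed the gap assumption. They
showed that a perturbation $E$ moves the spectral measure of a unit vector by
at most $n\|E\|_2$ in the 1-Wasserstein distance, and deduced stability of
signatures. Their proof uses Kato's perturbation theory and a series of
auxiliary lemmas. For graph filters, related bounds are due to Gama et al.\
\cite{gama} and Levie et al.\ \cite{levie}; the latter also cancel eigenvalue
differences against a Lipschitz filter.

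Closest in technique is the classical inequality
$\|f(X)-f(Y)\|_F\le\mathrm{Lip}(f)\|X-Y\|_F$ for symmetric matrices; see
Kittaneh \cite{kittaneh}, Bhatia \cite[Section VII.5]{bhatia} and Wihler
\cite{wihler}. Our basic estimate can also be deduced from it, although we know
of no place where the theorem of \cite{hrg} is derived that way. Identity
\eqref{eq:overlap} below is taken from its standard proof, and we claim no new
matrix inequality. Our argument works directly with the two scalar averages and
never forms $f(X)$. That is a small saving over the classical proof, which is
itself short. The substantial saving is over the treatments of signature
stability in \cite{hrg,dy}.

The weights in our double sum are known in quantum mechanics as the
Kirkwood--Dirac quasiprobability \cite{kirkwood,dirac}, which Jia \cite{jia}
has recently used in quantum optimal transport. Espinasse and Rochet \cite{er}
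constructed a different coupling, between the spectral measures at the nodes of
a single graph.

\section{First Order Compatibility}
\label{sec:first}

We recall the signatures, prove their stability, and then relate our constant
to those used for signature design.

\subsection{Laplacian Family Signatures}

Let $G,G'$ be undirected graphs on the nodes $1,\dots,n$, with nonnegative
weighted adjacency matrices $A,A'$. Their Laplacians are $\cl=D-A$ and
$\cl'=D'-A'$, where $D,D'$ are the diagonal matrices of row sums. Put
$E=\cl'-\cl$. Choose any orthonormal eigenbases,
\[
\cl\phi_a=\lambda_a\phi_a,\qquad \cl'\psi_b=\mu_b\psi_b,\qquad a,b=1,\dots,n.
\]
Eigenvalues are listed with multiplicity, and all lie in $\real_+=[0,\infty)$.

\begin{mydef}[\cite{hrg}]
Given a filter $h:\real_+^2\to\real$, the signatures of node $i$ in $G$ and
$G'$ are
\[
s_i(t)=\sum_a h(t;\lambda_a)\,\phi_a(i)^2,\qquad
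s_i'(t)=\sum_b h(t;\mu_b)\,\psi_b(i)^2 .
\]
\end{mydef}

\subsection{General Stability Result}
\label{sec:stability}

\begin{mythm}\label{thm:main}
Fix $t$, and let $K\ge0$ satisfy
$|h(t;\mu_b)-h(t;\lambda_a)|\le K|\mu_b-\lambda_a|$ for all $a,b$. Then for
every node $i$,
\[
|s_i'(t)-s_i(t)|\le K\|E\|_F\le K\sqrt n\,\|A'-A\|_F .
\]
\end{mythm}

\begin{proof}
Let $c_{ab}=\phi_a^\top\psi_b$, so that $\phi_a=\sum_bc_{ab}\psi_b$ and
$\psi_b=\sum_ac_{ab}\phi_a$. The array $c_{ab}\,\phi_a(i)\psi_b(i)$ then has
row sums $\phi_a(i)^2$ and column sums $\psi_b(i)^2$. Hence
\begin{equation}\label{eq:sum}
s_i'(t)-s_i(t)=\sum_{a,b}\bigl(h(t;\mu_b)-h(t;\lambda_a)\bigr)\,
c_{ab}\,\phi_a(i)\psi_b(i).
\end{equation}
The eigenvalue equations and the symmetry of $\cl$ give
\begin{equation}\label{eq:overlap}
(\mu_b-\lambda_a)\,c_{ab}=\phi_a^\top E\psi_b .
\end{equation}
Therefore
\begin{equation}\label{eq:cs}
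|s_i'(t)-s_i(t)|\le K\sum_{a,b}|\phi_a^\top E\psi_b|\;|\phi_a(i)\psi_b(i)|
\le K\|E\|_F .
\end{equation}
The last step is Cauchy--Schwarz: by orthonormality, the squares of the two
factors sum to $\|E\|_F^2$ and to $1$. Finally, with $B=A'-A$, Cauchy--Schwarz
on each sum of $n-1$ terms gives
\begin{equation}\label{eq:lap}
\|E\|_F^2=\sum_p\Bigl(\sum_{q\ne p}B_{pq}\Bigr)^2+\sum_p\sum_{q\ne p}B_{pq}^2
\le n\|B\|_F^2 .
\end{equation}
This proves both inequalities.
\end{proof}

The theorem of \cite{hrg} is a special case. As there, the filter $h$ and the
source graph $G$, with its gap $\delta$, are fixed, while $G'$ and $\epsilon$
vary.

\begin{mythm}[{\cite[Theorem 1]{hrg}}]\label{thm:hrg}
Suppose that $h\in C^2(\real_+^2)$, that $\cl$ has $k$ distinct eigenvalues,
any two at least $\delta$ apart, and that
$\|A-A'\|_F\le\epsilon/\sqrt{n+1}<\delta$. Then, with constants independent of
$\epsilon$, $G'$ and $i$,
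\[
|s_i'(t)-s_i(t)|\le
\begin{cases}
C_0(\delta,t)\,\epsilon & \text{if } k=n,\\[2pt]
C_1(t)\bigl(\frac{\delta}{\delta-\epsilon}-1\bigr)+C_2(t)\,\epsilon
& \text{if } k<n.
\end{cases}
\]
\end{mythm}

\begin{proof}
Let $\Lambda=\max_a\lambda_a$. By \eqref{eq:lap} we have $\|E\|_F\le\epsilon$,
so $\mu_b=\psi_b^\top(\cl+E)\psi_b\le\Lambda+\epsilon$. Thus both spectra lie
in $[0,R]$, for any fixed $R\ge\Lambda+\delta\sqrt{n+1}$. By the mean value
theorem, Theorem~\ref{thm:main} gives
\[
|s_i'(t)-s_i(t)|\le K(t)\,\epsilon,\qquad
K(t)=\max_{0\le\lambda\le R}|\partial_\lambda h(t;\lambda)| .
\]
Take $C_0=C_2=K(t)$. The term with $C_1$ is not needed, so take $C_1=0$.
\end{proof}

If $k\ge2$, then $\delta\le\Lambda$, and the choice $R=(1+\sqrt{n+1})\Lambda$
makes $K(t)$ independent of $\delta$. If $\partial_\lambda h(t;\cdot)$ is
bounded, its supremum in absolute value serves as $K(t)$ for all graphs of all
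sizes. For instance, $K(t)=t$ works for the heat kernel signature, where
$h(t;\lambda)=e^{-t\lambda}$. The dependences that remain, on $G$ when the
derivative is unbounded and on $\delta$ when $G$ has no edges ($k=1$), cannot
be removed from the theorem (see the supplementary material).

\subsection{Constants for Signature Optimization}

The filter design in \cite{hrg} rests on two quantities, the size of $h$ and
the size of $\partial_\lambda h$ on the spectrum of $\cl$. A bound of that form
is Theorem~\ref{thm:main} with another choice of $K$.

\begin{mycor}\label{cor:two}
In the setting of Theorem~\ref{thm:hrg}, let $\epsilon<\delta$. Put
$M_0=\max_a|h(t;\lambda_a)|$, and let $M_1$ be the maximum of
$|\partial_\lambda h(t;\lambda)|$ over $\lambda\ge0$ within distance $\epsilon$
of the spectrum of $\cl$. Then
\[
|s_i'(t)-s_i(t)|\le 2M_0\Bigl(\frac{\delta}{\delta-\epsilon}-1\Bigr)
+M_1\epsilon .
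\]
\end{mycor}

To first order in $\epsilon$, this is the integrand of the $L^1$ bound
\cite[Eq.~(2)]{hrg}. For the filters over which that bound is optimized,
integrating \eqref{eq:sum} directly gives an estimate that depends neither on
the spectrum nor on the filter.

\begin{mycor}\label{cor:l1}
Let $h(t;\lambda)=g(|t-\lambda|)$, where $g\in C^1(\real_+)$ is nonnegative and
nonincreasing and $g(0)=1$. Then
\[
\int_0^\infty|s_i'(t)-s_i(t)|\,dt\le2\|E\|_F .
\]
\end{mycor}

Both corollaries are proved in the supplementary material.

\section{Stable Second Order Compatibility}
\label{sec:second}

Pairs of nodes are compared in \cite{hrg} through the heat kernel
$k_t(i,j)=\sum_ae^{-t\lambda_a}\phi_a(i)\phi_a(j)$ of $G$ and its counterpart
$k_t'$ for $G'$. Its stability, which is well known, follows by changing one
index.

\begin{mycor}
For all nodes $i,j$ and all $t\ge0$, we have
$|k_t'(i,j)-k_t(i,j)|\le t\|E\|_F$.
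\end{mycor}

\begin{proof}
The array $c_{ab}\,\phi_a(i)\psi_b(j)$ has row sums $\phi_a(i)\phi_a(j)$ and
column sums $\psi_b(i)\psi_b(j)$. So \eqref{eq:sum} and \eqref{eq:cs} hold for
$k_t'(i,j)-k_t(i,j)$, with $\psi_b(j)$ in place of $\psi_b(i)$,
$h(t;\lambda)=e^{-t\lambda}$ and $K=t$.
\end{proof}

\section{Conclusion}

We have derived the stability of Laplacian Family Signatures from one exact
identity and the Cauchy--Schwarz inequality. Neither the spacing nor the
multiplicity of the eigenvalues plays a role. Since Corollary~\ref{cor:l1}
gives every filter in the design class of \cite{hrg} the same guarantee, a
natural next step is to seek lower bounds on the distance between the
signatures of different nodes, which might explain why the optimized filters
perform well.

\section*{Supplementary Material}

Nothing here is used in the proofs of Theorems~\ref{thm:main}
and~\ref{thm:hrg}. We write $f=h(t;\cdot)$.

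\paragraph{Proof of Corollary~\ref{cor:two}.}
Fix $a,b$, and let $\lambda$ be an eigenvalue of $\cl$ nearest to $\mu_b$. Then
$|\mu_b-\lambda|\le\|(\cl-\mu_bI)\psi_b\|=\|E\psi_b\|\le\epsilon$, so
\[
|f(\mu_b)-f(\lambda)|\le M_1|\mu_b-\lambda|\le M_1|\mu_b-\lambda_a| .
\]
Either $\lambda_a=\lambda$ or $|\mu_b-\lambda_a|\ge\delta-\epsilon$. In both
cases $|f(\lambda)-f(\lambda_a)|\le2M_0|\mu_b-\lambda_a|/(\delta-\epsilon)$.
Apply Theorem~\ref{thm:main} with $K=M_1+2M_0/(\delta-\epsilon)$, and use
$\frac{\epsilon}{\delta-\epsilon}=\frac{\delta}{\delta-\epsilon}-1$. \qed

\paragraph{Proof of Corollary~\ref{cor:l1}.}
The weights in \eqref{eq:sum} do not depend on $t$. By the triangle inequality,
\eqref{eq:cs} therefore holds for any norm on functions of $t$, provided that
$\|h(\cdot;\mu_b)-h(\cdot;\lambda_a)\|\le K|\mu_b-\lambda_a|$ in that norm. For
the $L^1$ norm we may take $K=2$, since for $\lambda\le\mu$,
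\[
\int_0^\infty\bigl|g(|t-\mu|)-g(|t-\lambda|)\bigr|\,dt
\le\int_\lambda^\mu\!\int_{\real}\bigl|g'(|t-x|)\bigr|\,dt\,dx
\le2(\mu-\lambda).
\]
Here we used $\int_0^\infty|g'|\le g(0)=1$. \qed

\paragraph{Dependence of the constants.}
Suppose that Theorem~\ref{thm:hrg} holds with constants independent of $G$. Let
$G$ be complete with all weights $w\ge1$, and take $\delta=1$. The distinct
eigenvalues are $0$ and $nw$, and $s_i(t)=\frac1nf(0)+\frac{n-1}{n}f(nw)$.
Raise every weight by $\eta$ and put $\epsilon=\eta\sqrt{n(n^2-1)}$. Dividing
by $\eta$ and letting $\eta\to0$ gives
\[
(n-1)\,|f'(nw)|\le C\sqrt{n(n^2-1)}\qquad\text{for all }w\ge1,
\]
where $C=C_0(1,t)$ for $n=2$ and $C=C_1(t)+C_2(t)$ for $n=3$. So in either case
of the theorem, such constants exist only if $f'$ is bounded.

Next let $G$ have two nodes and no edge, so that every $\delta$ is admissible,
and let $f(\lambda)=\lambda^2$. Give $G'$ one edge of weight $w$, and take
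$\epsilon=\sqrt6\,w$ and $\delta=2\epsilon$. The bound reads
$2w^2\le C_1+\sqrt6\,C_2w$, which fails for large $w$ unless the constants may
depend on $\delta$.

\end{document}
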